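# Query Answering under Cyclic Matching Dependencies: Dichotomies for Pair-Preserving Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching dependencies (MDs) specify how duplicates in a database are merged. The *resolved answers* to a query are those that survive every cleaning with a minimum number of changes. Gardezi and Bertossi gave a PTIME/NP-hard dichotomy for two acyclically interacting MDs with transitive similarities. We obtain dichotomies for pair-preserving sets of any size, allowing cycles, overlapping right-hand sides and non-transitive similarities. Each attribute has one similarity relation, and is paired with itself when the MDs use a single predicate.

If a syntactic test succeeds, the resolved answers to all single-attribute projections are computable in polynomial time. If it fails, some projection is $\Theta_2^p$-hard in each of the following settings:

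- two predicates, any similarities, and no attribute on both sides of the same MD;
- one predicate, with similarities such as bounded edit distance;
- one predicate, any similarities, and single-attribute left-hand sides;
- one or two predicates, with similarities such as Jaccard thresholds.

Hardness assumes that mutually dissimilar values can be generated efficiently.

## 1. Introduction

A real-world entity is often recorded several times in a database, in slightly different ways. *Entity resolution* detects such records and merges them. Matching dependencies [3, 4] describe this process by rules. For instance,
$$R[\mathit{Phone}]\approx S[\mathit{Phone}]\ \to\ R[\mathit{Name}]\doteq S[\mathit{Name}]$$
requires tuples with similar phone numbers to receive a common name.

We use the semantics of Gardezi, Bertossi and Kiringa [6]. The rules are enforced in rounds, with freely chosen common values, until none is violated. The outcomes closest to the original instance are its *minimally resolved instances* (MRIs). The *resolved answer problem* (RAP) asks whether a query answer holds in all of them. Its difficulty comes from *accidental similarities*: a value chosen in one round may trigger a rule in the next.

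The main theorem of Gardezi and Bertossi [5, Theorem 3] concerns *linear pairs*, that is, two MDs of which the first feeds the second. For transitive similarities and disjoint right-hand sides, it states that RAP for single-attribute projections is in PTIME or NP-hard under Turing reductions. In [1], the same authors show that their criterion can fail without transitivity. They also study *pair-preserving* sets, in which each attribute is always compared or matched with the same partner, and give a sufficient condition for the hardness of acyclic ones.

For cyclic sets these papers identify particular classes as tractable, and we know of no dichotomy. Kimelfeld and Livshits [7] classify optimal update repairs for unary functional dependencies, a related problem in which a repair need not be reachable by enforcing rules.

This paper classifies pair-preserving sets without assuming acyclicity. Under the conventions of Section 2, the contributions are as follows.

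1. We define *anchored* sets by a polynomial-time test. We describe their MRIs, and show that RAP for single-attribute projections is tractable for all polynomial-time similarities.

2. For two predicates, we prove that every other set is $\Theta_2^p$-hard under many-one reductions, provided that no MD has an attribute on both sides and that dissimilar values can be generated efficiently. Within the pair-preserving class, this removes from the dichotomy of [5] the bound of two MDs, acyclicity, transitivity and disjointness.

3. For one predicate, we prove the corresponding dichotomy for all sets when the similarities contain long induced paths, as bounded edit distance does. For single-attribute left-hand sides, a supply of dissimilar values suffices.

4. We deduce that, unless P = NP, the anchored sets are exactly the pair-preserving sets that are tractable for every choice of similarities. This also shows that a tractability statement for cyclic sets in [5] needs to be restricted.

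Section 2 fixes the semantics. Section 3 presents the classification, Section 4 relates it to earlier classes, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. Preliminaries

An instance is a finite set of tuples with identifiers. Tuples with different identifiers may carry the same values. A *position* $(t,A)$ consists of a tuple and one of its attributes.

Throughout, $M$ is a finite pair-preserving set of MDs between predicates $R$ and $S$. We allow $R=S$, and in that case require each attribute to be paired with itself. Paired attributes are given the same name, and $\mathcal A$ is the set of names in $M$. Other attributes never change and are ignored.

Each $A\in\mathcal A$ has one similarity relation $\approx_A$, which is reflexive, symmetric and decidable in polynomial time. After splitting right-hand sides, every MD has the form
$$\bigwedge_{A\in X}R[A]\approx_A S[A]\ \to\ R[B]\doteq S[B],$$
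with $X\neq\emptyset$. We write it as $X\to B$. The set $V$ of *changeable* attributes consists of those that occur on a right-hand side, and $U=\mathcal A\setminus V$.

A *pair* $(s,t)$ consists of an $R$-tuple and an $S$-tuple. For an instance $I$, let $\sigma_I(s,t)$ be the set of attributes in which $s$ and $t$ are similar.

**Definition 1.** Positions $(s,B)$ and $(t,B)$ are *linked* in $I$ if $X\subseteq\sigma_I(s,t)$ for some $X\to B$ in $M$. A *block* is a connected component of the links. A *step* gives each non-constant block an arbitrary common value and changes nothing else. An instance is *stable* if all its blocks are constant.

A *resolved instance* of $D$ is a stable instance reached from $D$ by a finite sequence of steps, called a *run*. It is an *MRI* if it differs from $D$ in as few positions as possible. □

This restates the semantics of [5, 6], whose modifiable positions are exactly those in non-constant blocks. A stable instance steps to itself, so runs can be prolonged at will.

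**Definition 2.** $\mathit{RA}^{R.A}_M$ is the problem of deciding, given $D$ and $v$, whether $v$ occurs in column $R[A]$ of every MRI of $D$. Following [5], $M$ is *easy* if this problem is in PTIME for every column of $R$ and $S$. We call $M$ *$\Theta_2^p$-hard* if, for some column, it is $\Theta_2^p$-hard under polynomial-time many-one reductions. □

The class $\Theta_2^p=\mathrm P^{\mathrm{NP}[O(\log n)]}$ contains NP and is closed under complement. For $X\subseteq\mathcal A$, put
$$f(X)=(X\cap U)\cup\{B\mid X'\to B\in M\text{ for some }X'\subseteq X\}.$$
A set $X$ is *closed* if $f(X)\subseteq X$. Its least closed superset $X^+$ is the usual attribute closure, with $M$ read as functional dependencies. We abbreviate $Y\cup\{A\}$ to $Y+A$.

## 3. On the Complexity of RAP with Cycles

### 3.1 Anchored sets of MDs

An accidental similarity does no harm if the matchings it triggers were unavoidable anyway. Whether they were can depend on the number of predicates.

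**Example 1.** Take $M=\{A\to B,\ B\to A\}$ with equality, and let
$$R=\{(a,b),(a,b')\},\qquad S=\{(c,b),(c',b')\}.$$
There are two non-constant blocks, with values $\{a,c\}$ and $\{a,c'\}$. Either may choose $a$. If both do, then $b$ and $b'$ must be matched, at an extra cost.

If all four tuples belonged to one predicate, the two occurrences of $a$ would be compared at once. Their similarity would then travel around the cycle forever, and matching $b$ with $b'$ would be unavoidable. □

**Definition 3.** For $X\subseteq\mathcal A$, let
$$u(X)=\begin{cases}X\cap U&\text{if }R\ne S,\\ (X\cap U)\cup\{B\mid \{A\}\to B\in M\text{ for some }A\in X\}&\text{if }R=S.\end{cases}$$
The set $M$ is *anchored* if $B\in u(u(X))^+$ for every $X\to B$ in $M$. □

The test takes one closure computation per MD.

**Example 2.** Let $R=S$. The set $\{K\to A,\ A\to B\}$ is not anchored, because $u(u(\{A\}))=\emptyset$. It becomes anchored when $B\to C$ and $C\to B$ are added. The set
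$$\{A\to B,\ B\to A,\ C\to E,\ E\to C,\ AC\to G\}$$
is anchored too. The set in Example 1 is anchored for $R=S$, but not for $R\neq S$. □

The next definition collects the unavoidable matchings. It adapts the tuple-attribute closure of [5, 6], from which we also take the idea of describing MRIs by most frequent values.

**Definition 4.** Given $D$, let $(\equiv_C)_{C\in V}$ be the least family of equivalence relations on its tuples such that, for every pair $(s,t)$, the set
$$F(s,t)=(\sigma_D(s,t)\cap U)\cup\{C\in V\mid s\equiv_C t\}$$
is closed and contains $u(\sigma_D(s,t))$. A *forced class* consists of the $C$-positions of one class of $\equiv_C$. A *majority instance* is obtained from $D$ by giving each forced class one of its most frequent values. □

**Theorem 1.** *If $M$ is anchored, the MRIs of every instance are exactly its majority instances, and $M$ is easy.* □

### 3.2 Hard sets and a dichotomy result

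Hardness needs an assumption on the similarities. If all values were similar, for example, the choice of values could not affect which rules apply.

**Definition 5.** A similarity *realizes* a class of graphs if, given a graph in the class, one can compute in polynomial time distinct values for its vertices, two of which are similar exactly when their vertices are adjacent. It is

- *separating* if it realizes the edgeless graphs;
- *gradual* if it realizes the paths;
- *universal* if it realizes all finite graphs. □

Each property implies the preceding one. The first is the effective form of the assumption in [5] that there are infinitely many mutually dissimilar values.

**Example 3.** Equality of strings is separating. Edit distance at most $k$, for fixed $k\geq1$, is gradual, as the strings $a^k,a^{2k},a^{3k},\dots$ show. So is $|x-y|\le k$ on the integers.

Jaccard similarity of finite sets, with a rational threshold $0<\theta<1$, is universal. Given a graph with $n$ vertices, take the largest integer $k\ge0$ with $k/(k+2n)<\theta$. Give all vertices $k$ common elements. Give each vertex $n$ more, namely its incident edges padded with elements of its own. The Jaccard index is $k/(k+2n)<\theta$ for non-adjacent vertices and $(k+1)/(k+2n-1)\geq\theta$ for adjacent ones. □

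**Theorem 2.** *Suppose that all similarities are separating, and that one of the following holds.*

*(a) $R\neq S$, and $\approx_B$ is universal whenever $M$ contains an MD $X\to B$ with $B\in X$.*

*(b) $R=S$, and all similarities are gradual.*

*(c) $R=S$, and every left-hand side is a single attribute.*

*If $M$ is not anchored, then it is $\Theta_2^p$-hard.* □

The requirement on $\approx_B$ in (a) is vacuous when no MD has an attribute on both sides. Cycles through two or more MDs are unrestricted.

The proof does not describe all runs, which may be arbitrarily long. It builds groups of tuples that every run must merge, and bounds the number of changes using only this fact and stability. It then exhibits runs that come close enough to the bound. Encoding combinatorial choices by the update values of groups goes back to the set-cover reductions of [5].

Theorems 1 and 2 give the main result.

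**Theorem 3.** *Let $M$ be a pair-preserving set as in Section 2, with separating similarities, that satisfies (a), (b) or (c). Then $M$ is easy if it is anchored, and $\Theta_2^p$-hard otherwise. Which case holds can be decided in time polynomial in the size of $M$.* □

If all similarities are universal, then (a) or (b) holds whatever the MDs are. Example 3 therefore yields the following.

**Corollary 1.** *Unless P = NP, a set $M$ as in Section 2 is easy for every choice of similarities if and only if it is anchored.* □

## 4. A Connection with Earlier Classes

Consider a pair-preserving linear pair over two predicates, with left-hand sides $X_1,X_2$ and disjoint right-hand sides. It is anchored exactly when $X_1\subseteq X_2$. This is the criterion of [5] for such pairs, now without transitivity and with a stronger lower bound.

The *hit-simple-cyclic* (HSC) sets of [5] pair each attribute with itself and have at most one changeable attribute per left-hand side. In addition, each MD lies on a cycle or directly feeds an MD on a cycle. The first two anchored sets in Example 2 are not HSC. Conversely, some HSC sets are hard, so [5, Theorem 4], according to which all of them are easy, cannot hold as stated unless P = NP.

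**Example 4.** Let $R=S$. The set $\{K\to CA,\ C\to AE,\ A\to B,\ B\to A\}$ is HSC. It is not anchored, since $E\notin u(u(\{C\}))^+=\{A,B\}$. By Theorem 2(c), it is $\Theta_2^p$-hard even under equality. □

**Example 5.** Let $R=S$. The HSC set $\{KA\to B,\ KB\to A\}$ is not anchored, and so it is $\Theta_2^p$-hard under gradual similarities.

A small instance shows the obstacle. Use $|x-y|\le1$ and the $(K,A,B)$-tuples
$$t_1=(0,0,0),\quad t_2=(1,2,5),\quad t_3=(2,1,5),\quad t_4=(3,1,5).$$
The construction in [5, Proposition 2] groups $t_2,t_3,t_4$ and changes $t_2[A]$ to the majority value $1$. The result is unstable, because $t_1$ and $t_2$ now violate $KA\to B$.

Under equality the same set is easy. Tuples with different $K$-values never interact, and each part is governed by the anchored set $\{A\to B,\ B\to A\}$. Hence "gradual" cannot be weakened to "separating" in (b), unless P = NP. □

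## 5. Conclusions

In the settings of Theorem 3, one closure test separates the easy pair-preserving sets from the hard ones, with or without cycles. Cycles can make a set easy over one predicate, while the simplest cycle of two MDs is already hard over two.

Several cases remain open. Non-anchored sets outside (a)–(c) are not classified, notably those over one predicate with equality and larger left-hand sides. We do not treat MDs that fail to be pair-preserving, which [5] allows in linear pairs. We also claim no upper bound for the hard sets.

## Appendix A. Auxiliary Results and Proofs

Let $\varepsilon_I(s,t)\subseteq\sigma_I(s,t)$ consist of the attributes of $U$ in which $s,t$ are similar and those of $V$ in which they are equal. We drop arguments when they are clear. Three facts follow from Definition 1.

- **(F1)** If $I$ steps to $I'$, then $f(\sigma_I(s,t))\subseteq\varepsilon_{I'}(s,t)$.
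- **(F2)** An instance is stable iff $f(\sigma)\subseteq\varepsilon$ for all pairs. In that case, $\sigma$ and $\varepsilon$ are closed.
- **(F3)** A pair with $\sigma=\mathcal A$ has $\varepsilon=\mathcal A$ after every later step, since $f(\mathcal A)=\mathcal A$.

The operator $u$ distributes over unions, and $u(X)\subseteq f(X)$. If $R=S$, then $u(\{A\})=f(\{A\})$. We write $u^k$ for its $k$-th iterate.

A *mixture* of instances $I$ and $T$ with the same identifiers takes the value of each position from $I$ or from $T$.

**Lemma 1.** *Suppose that positions linked in any mixture of $I$ and $T$ have the same value in $T$. Then some run leads from $I$ to a stable mixture.*

*Proof.* In a mixture, every block has a single $T$-value. Giving that value to each non-constant block is a step, and it produces a mixture. Unless the instance was stable, the number of positions that agree with $T$ increases. □

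### A.1 Proof of Theorem 1

*Every resolved instance is constant on forced classes.* Since $M$ is anchored,
$$u(X)\subseteq f(X)\subseteq u^2(X)^+$$
for all $X$. Applying this to $u^{k-1}(X)$ gives $u^k(X)^+\subseteq u^{k+1}(X)^+$. Hence $u(X)\subseteq u^k(X)^+$ for all $k\ge1$.

Let a run of length $k\geq1$ end in a stable instance $D'$. By (F1) and induction, $u^k(\sigma_D(s,t))\subseteq\varepsilon_{D'}(s,t)$. The latter set is closed, so it contains $u(\sigma_D(s,t))$. Thus the relations "equal in attribute $C$ of $D'$" satisfy the conditions of Definition 4, and they contain the relations $\equiv_C$.

*Every majority instance $T$ is a resolved instance.* Let $I$ be a mixture of $D$ and $T$, and let $X\to B$ be an MD with $X\subseteq\sigma_I(s,t)$. We claim that $u(\{A\})\subseteq F(s,t)$ for each $A\in X$.

If $A\in U$, then $A$ belongs to the closed set $F(s,t)$, and the claim follows. If $A\in V$ and $R\ne S$, then $u(\{A\})$ is empty.

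Let $A\in V$ and $R=S$. The $A$-values of $s$ and $t$ in $I$ are the original values of some $s'\equiv_A s$ and $t'\equiv_A t$. The closed sets $F(s,s')$ and $F(t',t)$ contain $A$, and hence $u(\{A\})$. The set $F(s',t')$ also contains $u(\{A\})$, because $A\in\sigma_D(s',t')$. As $u(\{A\})\subseteq V$, transitivity of the relations $\equiv_C$ proves the claim.

Since $F(s,t)$ is closed and contains $u(X)$, it contains $u^2(X)^+$, and hence $B$. So $(s,B)$ and $(t,B)$ have the same value in $T$. By Lemma 1, some mixture $T'$ is a resolved instance. It is constant on forced classes, and every forced class has a position where $D$ and $T$ agree. Therefore $T'=T$.

Among the instances that are constant on forced classes and agree with $D$ on $U$, the majority instances are exactly those with the fewest changes. So they are the MRIs.

The forced classes are computed by a polynomial-time fixpoint iteration. For $A\in V$, a value occurs in $R[A]$ in every MRI iff it is the unique most frequent value of a forced class that meets this column. The same holds for $S[A]$, and the other columns do not change. □

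### A.2 Tools for the reductions

A *selection* for a CNF formula picks one literal from each clause, never picking both a variable and its negation. Given weights $w(c,\ell)\in\mathbb N$ for the literals $\ell$ of each clause $c$, a selection is *optimal* if its picks have maximum total weight. The next lemma uses Krentel's method of maximizing oracle answers [8].

**Lemma 2.** *Let $L\in\Theta_2^p$. From an input $\xi$, one can compute in polynomial time a satisfiable CNF formula and polynomially bounded weights such that:*

1. *Each clause has at most three literals, which are distinct and all positive or all negative.*
2. *There is a clause $c_*=(z\vee q)$, where $q$ occurs nowhere else and all other occurrences of $z$ are negative.*
3. *Every optimal selection picks $z$ from $c_*$ if $\xi\in L$, and picks $q$ otherwise.*

*Proof.* Take a polynomially clocked machine for $L$ that asks exactly $k=O(\log|\xi|)$ SAT queries, whatever the answers. Call an answer sequence $b_1\dots b_k$ *sound* if, in the computation with these answers, every query answered $1$ is satisfiable. The correct sequence is sound. It is also the largest sound sequence as a binary number, because the first error of a sound sequence must be a $0$.

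By the Cook–Levin construction [2], there is a 3-CNF formula whose models, projected to variables $b_1,\dots,b_k,r$, are the sound sequences together with a bit $r$ saying that the computation rejects. For each variable $x$, replace $\neg x$ by a new variable $\bar x$, and add $(x\vee\bar x)$ and $(\neg x\vee\neg\bar x)$.

With new variables $d_i,z,q$, add the clauses $(b_i\vee d_i)$, $(\neg z\vee\neg r)$ and $c_*$. Picking $b_i$ from $(b_i\vee d_i)$ has weight $2^{k+1-i}$, picking $z$ has weight $1$, and all other weights are $0$.

Every selection extends to a model. If that model has answer sequence $b$, the weight is at most $2b+1$. The correct sequence $b^*$ allows weight $2b^*$, so an optimal selection has $b=b^*$. With this sequence, the additional unit for $z$ is available exactly when the machine accepts. □

Fix such a formula, with variables $x_1,\dots,x_n$. The *sign* of a clause is $+$ or $-$, according to its literals. Let $g$ be the number of clauses plus $n$, and let $W$ be the sum of all weights. Put
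$$\Lambda=5g|\mathcal A|+1,\qquad H=\Lambda(W+1),\qquad h(c,\ell)=H+\Lambda\,w(c,\ell).$$
These numbers are polynomially bounded, and $H\le h(c,\ell)<2H$.

We will build an instance $D$ partitioned into at most $g$ *groups*, including a group $G_c$ for each clause $c$. Some attributes are declared *live*. A *slot* is the set of positions of one group in one live attribute. Each slot has a possibly empty set of *preferred* values. One slot of $G_c$ is its *choice slot*, and its preferred values correspond bijectively to the literals of $c$.

A resolved instance is *proper* if every slot that has preferred values is filled with one of them. Its choice slots then *display* one literal per clause. We require the following.

- **(E1)** In every resolved instance, all slots are constant, and attributes that are not live have their original values.
- **(E2)** In $D$, the value for $\ell$ occurs exactly $h(c,\ell)$ times in the choice slot of $G_c$. Within any other slot, the preferred values occur equally often, and at least $H$ times each. No non-preferred value occurs more than five times in a slot.
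- **(E3)** Every proper instance displays a selection, and every selection is displayed by some proper instance.

**Lemma 3.** *Under (E1)–(E3), every MRI is proper and displays an optimal selection.*

*Proof.* An MRI maximizes the number of slot positions that keep their original values. Let $\kappa$ be the sum of $H$ for each choice slot and of the common multiplicity for each other slot with preferred values.

There are at most $g|\mathcal A|$ slots, so non-preferred values contribute less than $\Lambda$ in total. A proper instance displaying weight $\omega$ therefore keeps at least $\kappa+\Lambda\omega$ positions, and fewer than $\kappa+\Lambda(\omega+1)$. An improper resolved instance keeps fewer than $\kappa-H+\Lambda W+\Lambda=\kappa$. The result follows from (E3). □

It remains to locate a useful pattern in $M$. Call $(Y,A)$ *critical* if
$$Y\text{ is closed},\qquad A\in V\setminus Y,\qquad u(\{A\})\subseteq Y,\qquad f(Y+A)\not\subseteq Y.$$

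**Lemma 4.** *If $M$ is not anchored, then one of the following holds.*

*(I) There is a critical $(Y,A)$.*

*(II) $R=S$, $f(X)\subseteq u(X)^+$ for all $X$, and $u(\{A\})\not\subseteq u^2(\{A\})^+$ for some $A$.*

*Under hypothesis (c) of Theorem 2, (II) holds.*

*Proof.* Suppose that some MD $X\to B$ has $B\notin Y_0:=u(X)^+$. This is impossible under (c). Since $X\cap U\subseteq Y_0$, there is a minimal $\Delta\subseteq X\cap V$ with $f(Y_0\cup\Delta)\not\subseteq Y_0$. It is nonempty and disjoint from $Y_0$.

Choose $B'\in f(Y_0\cup\Delta)\setminus Y_0$. Choose $A\in\Delta$, taking $A=B'$ if $B'\in\Delta$, and put $Y=Y_0\cup(\Delta\setminus\{A\})$. Minimality gives $f(Y)\subseteq Y_0$, so $Y$ is closed. Moreover, $u(\{A\})\subseteq Y_0$ and $B'\in f(Y+A)\setminus Y$. Thus (I) holds.

If there is no such MD, then $f(X)\subseteq u(X)^+$ for all $X$. If also $u(\{A\})\subseteq u^2(\{A\})^+$ for all $A$, then $u(X)^+\subseteq u^2(X)^+$ for all $X$, and $M$ would be anchored. So some $A$ violates this inclusion. This forces $R=S$, because $u^2=u$ otherwise. □

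### A.3 Proof of Theorem 2

Each case below fixes a closed set $Y$ and an attribute $A\in V\setminus Y$ with $f(Y+A)\not\subseteq Y$. We put
$$Z=(Y+A)^+,\qquad N=Z\setminus(Y+A).$$
Then $N\subseteq V\cap f(Z)$. If $A\notin f(Z)$, then $N\ne\emptyset$ and $f(Z)\subseteq Y\cup N$, so $Y\cup N$ is closed.

A *cross pair* has its tuples in different groups. Every attribute outside $Z$ is made constant on each group, with dissimilar values for different groups. By induction along a run, cross pairs always have $\sigma\subseteq Z$ and these attributes never change. Indeed, $Z$ is closed, so their links stay within groups.

Unless stated otherwise, we use the following conventions.

- Each attribute of $Y$ has one value throughout $D$, and so never changes.
- The live attributes are those of $Z\setminus Y$.
- Distinct values named in a construction are dissimilar.
- In a constant slot of a group $G_c$, its value is the only preferred one.

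All constructions take polynomial time.

**Case 1: $R\neq S$, and some critical $(Y,A)$ has $\approx_A$ universal.**

Take $A$-values $a_c$ and $a_{c,\ell}$, for $\ell\in c$. The only similarities between distinct values are $a_c\approx a_{c,\ell}$, and $a_{c,\ell}\approx a_{c',\ell'}$ for complementary $\ell,\ell'$.

The group $G_c$ has one $S$-tuple with value $a_c$ and, for each $\ell\in c$, $h(c,\ell)$ $R$-tuples with value $a_{c,\ell}$. Its choice slot is in $A$. In each attribute of $N$, the group has a single value of its own. So (E2) holds, and (F3) gives (E1).

In $D$, cross pairs have $\sigma=Y$, so the non-constant blocks are exactly the choice slots. Given a selection, one step assigns them the picked values. Cross pairs still have $\sigma=\varepsilon=Y$, so the result is stable and proper.

Conversely, complementary picks in a proper instance would give a cross pair with $\sigma=Y+A$ and $\varepsilon=Y$, against (F2). This proves (E3).

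**Case 2: $R\ne S$, and Case 1 does not apply.**

By Lemma 4, there is a critical $(Y,A)$. By hypothesis (a), no MD has $A$ on both sides. Thus
$$A\in f(X)\iff A\in f(X\setminus\{A\})\qquad\text{for all }X.\tag{1}$$
In particular $A\notin f(Y+A)$, so $Y+A$ is not closed. Enlarge $Y$ to a maximal closed set such that $A\notin Y$ and $Y+A$ is not closed, and define $Z,N$ from this $Y$.

*Case 2(a): $A\notin f(Z)$.* The group $G_c$ has one $S$-tuple with an $A$-value of its own. For each $\ell\in c$, it has $h(c,\ell)$ $R$-tuples whose $A$-value is the variable of $\ell$. Its choice slot is in $A$. All its tuples carry the sign of $c$ in every attribute of $N$. So (E2) holds.

In $D$, a cross pair has $\sigma=\varepsilon\in\{Y,Y\cup N\}$, and both sets are closed. Pairs within a group differ only in $A$, and are linked there by (1). So the non-constant blocks are exactly the choice slots. After the first step each group is constant in all attributes, and (F3) gives (E1).

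If that step follows a selection, every cross pair has $\sigma=\varepsilon\in\{Y,Y\cup N,Z\}$, so the result is stable and proper. Complementary picks in a proper instance would give a pair with $\sigma=Y+A$, which is not closed. This proves (E3).

*Case 2(b): $A\in f(Z)$.* By (1), the set $Z\setminus\{A\}$ is not closed. We first show that
$$(Y+C)^+=Z\qquad\text{for every }C\in Z\setminus Y.\tag{2}$$
Let $Y'=(Y+C)^+\subseteq Z$. If $A\notin Y'$, then $Y'+A$ is closed by the maximality of $Y$, and hence equals $Z$. This makes $Z\setminus\{A\}=Y'$ closed, a contradiction. So $A\in Y'$, and (2) follows.

As $|Z\setminus Y|\ge2$, (2) implies that $Z\setminus Y\subseteq f(Z)$. It also implies that for each $C\in Z\setminus Y$, the set $f(Y+C)$ contains an attribute of $Z\setminus Y$ other than $C$. Following such successors leads to a cycle. So there are $A_0,A_1,A_2\in Z\setminus Y$ with
$$A_0\ne A_1\ne A_2,\qquad A_1\in f(Y+A_0),\qquad A_2\in f(Y+A_1).$$
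Possibly $A_0=A_2$.

Besides the groups $G_c$, use a group $G_x$ for each variable $x\neq q$. The preferred values and their multiplicities are these.

- In $G_c$, for each $\ell\in c$, the variable of $\ell$ occurs $h(c,\ell)$ times in $A_1$, and $\ell$ occurs $H$ times in $A_2$. The choice slot is in $A_1$.
- In $G_x$, the value $x$ occurs $H$ times in $A_1$, and each of $x,\neg x$ occurs $H$ times in $A_2$.

A group that needs $k$ such occurrences in total consists of $S$-tuples $s_1,\dots,s_k$ and $R$-tuples $r_1,\dots,r_{k-1},p_1,\dots,p_k$. Every live position gets a new value, with the following exceptions.

- The tuple $r_j$ copies $A_0$ from $s_j$ and $A_1$ from $s_{j+1}$.
- The tuple $p_j$ carries the $j$-th preferred occurrence. If that is in $A_1$, it copies $A_0$ from $s_j$. If it is in $A_2$, it copies $A_1$ from $s_j$.

New values occur at most three times, so (E2) holds.

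By (F1), a pair similar in some live attribute is again similar in some live attribute after each step. In a resolved instance it therefore has $\sigma\supseteq Z$, by (2), and so it is equal in all live attributes. Such pairs connect each group, which proves (E1).

In a proper instance, groups that agree in $A_1$ agree in $A_2$, since each group has both $R$-tuples and $S$-tuples. If $G_c$ has $A_1$-value $x\ne q$, its $A_2$-value is thus that of $G_x$. This value is both a literal of $c$ and a literal over $x$, so it is the displayed literal. All displayed literals over $x$ therefore coincide. Since $\neg q$ does not occur, the instance displays a selection.

Conversely, extend a given selection to a truth assignment. Associate $G_x$ with $x$, and $G_c$ with the variable it picks. Obtain $T$ from $D$ by filling the slots of each group associated with $x$ as follows: $x$ in $A_1$, the true literal over $x$ in $A_2$, and a further new value depending only on $x$ in the other live attributes.

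In $D$, the $S$-tuples carry no preferred values. So cross pairs have $\sigma=Y$, and live blocks lie within slots. Take the step that gives each non-constant block its $T$-value, and call the result $D_1$. Every preferred occurrence receives its $T$-value in this step, because it is linked to a position of $s_j$ with a different value.

Hence, in any mixture of $D_1$ and $T$, a live position holds its $T$-value or a value found only in its own group. A cross pair with $\sigma\ne Y$ thus joins groups associated with the same variable. Lemma 1 applies and yields a resolved mixture. Each slot in $A_1$ or $A_2$ has a position where $D_1$ and $T$ agree, so by (E1) the whole slot has its $T$-value. This proves (E3).

**Case 3: $R=S$, the similarities are gradual, and $(Y,A)$ is critical.**

Here the live attributes are those of $Z\cap V$, and the attributes of $Y$ are not constant. We name values by integers from a polynomial range, two being similar iff they differ by at most $1$. The signs are represented by $0$ and $2$. Put
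$$\alpha(x_j)=3j,\qquad \alpha(\neg x_j)=\begin{cases}3j+1&\text{if }A\in f(Z),\\ 3j&\text{otherwise.}\end{cases}$$

The groups must share values in $Y$ and in $A$, without any cross pair of $D$ being similar in both. We achieve this by placing them along separate diagonals. For the $i$-th clause $c$, with $i\ge1$, let $o_i=i(2H+2)$ and take the following integer points $(y,a)$:

- a spine $(a+o_i,\ a)$, for $-o_i\le a\le3n+1$;
- a branch $(0,\ -o_i-k)$, for $1\le k<H$;
- for each $\ell\in c$, a branch $(\alpha(\ell)+o_i+k,\ \alpha(\ell))$, for $1\le k<h(c,\ell)$.

Attach each branch at the spine point given by $k=0$. This gives a tree with root $(0,-o_i)$ and at most five leaves.

The group $G_c$ has one tuple per point, with $y$ in every attribute of $Y$ and $a$ in $A$. If $A\notin f(Z)$, the attributes of $N$ hold the sign of $c$. If $A\in f(Z)$, they hold the depth of the point plus an offset that makes different groups dissimilar, and these slots have no preferred values. The choice slot is in $A$, with preferred values $\alpha(\ell)$. In $Y\cap V$, the preferred value is $0$.

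Within $G_c$, the coordinate $a=\alpha(\ell)$ occurs $h(c,\ell)$ times, and $y=0$ occurs $H$ times. Every other coordinate value, and every depth, occurs at most five times. So (E2) holds. Neighbours in the tree have $\sigma=\mathcal A$, so (F3) gives (E1).

Suppose that a proper instance displays complementary literals. The roots of the two groups have value $0$ throughout $Y$ and similar values in $A$. By (F2), they have $\sigma\supseteq Z$ and $\varepsilon\supseteq f(Z)$. If $A\in f(Z)$, this contradicts their different $A$-values. Otherwise, it contradicts their different signs in $N$.

For the converse, note that the $i$-th group satisfies $o_i\le y-a<o_i+2H$. The values of $y-a$ in different groups differ by more than $2$, so no cross pair of $D$ is similar in both coordinates. There are two possibilities for such a pair.

- If $\sigma\cap N=\emptyset$, then $\sigma\subseteq Y$ or $\sigma=\{A\}$. Either way $f(\sigma)\subseteq Y$, since $f(\{A\})=u(\{A\})\subseteq Y$.
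- Otherwise $A\notin f(Z)$, the groups have the same sign, and $f(\sigma)\subseteq Y\cup N$.

Thus the non-constant blocks of $D$ are all the blocks in $Y\cap V$, the individual $A$-slots and, if $A\in f(Z)$, the individual slots in $N$. Given a selection, assign $0$ to the first kind. Assign $\alpha(\ell)$ to the others, where $\ell$ is the pick of the group.

Each group is now constant on $V$. Groups with the same pick agree on $Z\cap V$, and their cross pairs have $\sigma\subseteq Z$. For groups with different picks, $\sigma$ is contained in $Y$, or in $Y\cup N$ when $A\notin f(Z)$ and the signs agree. In each case, $\sigma$ lies in a closed set on whose changeable attributes the tuples agree. So the instance is stable and proper, which proves (E3).

**Conclusion for Cases 1–3.** Let $v$ be the value that represents $q$ in the choice slot of $G_{c_*}$. In that attribute, every group has preferred values, and no other group prefers $v$. By Lemmas 2 and 3, $v$ occurs in the corresponding column of $R$ in every MRI if $\xi\notin L$, and in no MRI if $\xi\in L$. Since $\Theta_2^p$ is closed under complement, $M$ is $\Theta_2^p$-hard.

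**Case 4: alternative (II) of Lemma 4 holds, under (b) or (c).**

Take $A$ as in (II), and put $Y=u^2(\{A\})^+$ and $N=u(\{A\})\setminus Y\ne\emptyset$. We have $A\notin Y$ and $A\notin u(\{A\})$, since either membership would give $u(\{A\})\subseteq Y$. In particular, $A\in V$.

We also have $u(Y\cup N)\subseteq Y$, so (II) gives $f(Y\cup N)\subseteq Y$. Thus $Y\cup N$ is closed. For $Z=Y\cup N\cup\{A\}$, we have $u(Z)\subseteq Y\cup N$, and (II) gives $f(Z)\subseteq Y\cup N$. Hence $Z$ and $N$ agree with the general notation, and for $X\subseteq Z$,
$$f(X)\setminus Y=\begin{cases}N&\text{if }A\in X,\\ \emptyset&\text{otherwise.}\end{cases}\tag{3}$$

Fix $B\in N$, and represent each variable $x$ by an $A$-value $\alpha(x)$. There are three kinds of groups.

- For $c\ne c_*$ and each $\ell\in c$ with variable $x$, the group $G_c$ has $h(c,\ell)$ tuples with $A$-value $\alpha(x)$. Its choice slot is in $A$, and it carries the sign of $c$ throughout $N$.
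- The group $G_{c_*}$ has value $\alpha(z)$ in $A$ and sign $-$ in $N\setminus\{B\}$. Its choice slot is in $B$. There a new value $\star$ represents $z$ and occurs $h(c_*,z)$ times, while $-$ represents $q$ and occurs $h(c_*,q)$ times.
- For each variable $x$, a *helper* group $G_x$ has two tuples. They have distinct $A$-values, dissimilar to those of all other groups. In each attribute of $N$, they share a value of their own. Helpers have no preferred values.

We need each non-constant $A$-slot to be connected by links in $D$. Under (c) this already holds, because $M$ has an MD $\{C\}\to A$, and $C\ne A$ since $A\notin u(\{A\})$.

Under (b), name the $A$-values by integers as in Case 3. Take $\alpha(x_j)=3j$, and give $G_{x_j}$ the values $3(n+j)$ and $3(n+j)+1$. To each $G_c$ with $c\neq c_*$, add one tuple for each missing $A$-value in $[3,3n]$, copying the group's other values. Pairs with $\sigma=\mathcal A$ then connect the slot. In both versions, (E2) holds.

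By (3), no cross pair is ever linked in $A$. So the first step makes all $A$-slots constant, and $A$ never changes again. From then on, all pairs within a group are linked in $N$, and a cross pair is linked in $N$ exactly when its $A$-values are similar. This proves (E1). It also shows that, after the first step, only blocks in $N$ can be non-constant, and that these blocks depend only on column $A$.

Complementary picks in a proper instance would give two groups with equal $A$-values and different $B$-values. This is impossible, since $B\in f(\{A\})$.

Conversely, take a selection. In the first step, give each $G_c$ with $c\ne c_*$ the $A$-value of its pick. A constant $A$-slot has that value already. Give each helper $G_x$ the $A$-value $\alpha(x)$, and give all non-constant blocks in $N$ the value $-$. Helpers keep their own values in $N$, since by (3) they have no cross links there in $D$.

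Now every block in $N$ that meets a clause group also meets a helper, and so is non-constant. In the second step, give each such block at $\alpha(x)$, for $x\ne z$, the sign of the literal picked over $x$. At $\alpha(z)$ use $-$, except that $B$ receives $\star$ if $c_*$ picks $z$. In that event no other clause group is at $\alpha(z)$. The result is stable, proper and displays the selection. This proves (E3).

If $\xi\in L$, Lemmas 2 and 3 show that $\star$ occurs in $R[B]$ in every MRI.

If $\xi\notin L$, take an MRI and a run leading to it. In this MRI, $G_{c_*}$ has $B$-value $-$, although a helper might hold $\star$. In all instances of the run after $D$, replace $\star$ in column $B$ by a value not used in the run. The first step remains legal, because all original occurrences of $\star$ lie in a non-constant block. The later steps and stability are preserved, because the blocks in $N$ depend only on column $A$. No position held $\star$ both at the start and at the end, so the number of changes is the same. We obtain an MRI without $\star$ in $R[B]$.

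Thus $L$ reduces to $\mathit{RA}^{R.B}_M$. By Lemma 4, Cases 1 and 2 cover hypothesis (a), Cases 3 and 4 cover (b), and Case 4 covers (c). □
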